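\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\m}{\mathsf m}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

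\title{An Order-Theoretic Characterization of Backward Stochastic Riccati Equations with Jumps and Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear quadratic (LQ) problem with random coefficients, driven by Brownian motions and a Poisson random measure of finite intensity. The map from the terminal weight $M$ to the value matrix is the solution operator of a backward stochastic Riccati differential equation with jumps (BSRDEJ). It preserves the order of symmetric matrices, also when $k$ copies of the $n$-dimensional system are coupled through $M$.

We prove the converse. Let a family of maps act on bounded, uniformly positive random matrices of all sizes $nk$ in a Brownian--Poisson filtration. Suppose that it is time consistent, local and order preserving, and that it respects direct sums and rotations of the copies. Suppose also that it is continuous under bounded convergence, and that it differs from the conditional expectation by at most a multiple of the elapsed time plus the conditional variance. Then it is the solution operator of a BSRDEJ and the value of an LQ problem with bounded predictable coefficients. In general this problem has a Hilbert space of controls, a possibly singular control weight, and additional noise on which the coefficients do not depend. Its Hamiltonian, after unused controls are removed, embeds by feedback into that of every other LQ problem with the same value.

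Two classifications follow. The first is a nonlinear Lindblad theorem for deterministic semigroups, where continuity at time zero is the only regularity assumed. The second is a dynamic Kubo--Ando theorem for homogeneous conditional means in a Brownian filtration.
\end{abstract}

\section{Introduction}

The LQ problem asks for the minimum of a quadratic cost over the trajectories of a linear system. Its solution by the Riccati equation goes back to Kalman \cite{Ka} in the deterministic case and to Wonham \cite{Wo} in the stochastic case. When the coefficients are random, the Riccati equation is a backward stochastic differential equation (BSDE) which is quadratic in its martingale term. Bismut \cite{Bi} and Peng \cite{Pe} solved it when the control does not act on the noise that drives the coefficients. Kohlmann and Tang \cite{KT} treated further cases, including singular control weights, and Tang \cite{Ta03,Ta15} settled the general case.

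For systems with jumps, Meng \cite{Me} derived the matrix BSRDEJ, in which the jump unknown enters the matrix that has to be inverted. The equation is solved there when the noise splits into two blocks, with the coefficients adapted to the first block and the control acting only on the second. The proof rests on the order of symmetric matrices. Zhang, Dong and Meng \cite{ZDM} later proved general solvability for a uniformly positive control weight. Indefinite and degenerate weights are studied in the recent papers \cite{DWXZ,ZYM}.

All these works start from a control system and arrive at the equation. They do not say what singles out this equation among matrix BSDEs, or which other equations share the order structure on which its theory rests. For ordinary differential equations there is a classical answer. Stokes \cite{St} showed, for $n\ge2$ and under a continuity condition, that only the Riccati equation preserves the order of symmetric matrices in both directions of time. With noise the order is preserved only backward in time. At one fixed matrix size this property is far too weak, since every scalar Lipschitz BSDE driven by a Brownian motion has it.

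The purpose of this paper is to show that order preservation \emph{for every number of copies of the system} is the right property. We consider families of maps on bounded, uniformly positive random matrices which are time consistent, local, order preserving and compatible with copies, and which satisfy a continuity condition and a quadratic growth bound (Definition \ref{def:flow}). We assume no generator, no concavity and no semimartingale property. Theorem \ref{thm:main} states that these families are exactly the value maps of the LQ problems of Section 3, and exactly the solution operators of the associated BSRDEJs. Thus the quadratic dependence on the Brownian unknown, the position of the jump unknown inside the inverse, and the existence of an underlying control system all follow from the axioms. Theorem \ref{thm:min} shows that the system we construct is minimal.

The LQ problems that arise have two blocks of noise, as in \cite{Me}, but the control acts on both. The control takes values in $\ell^2$, the running cost is nonnegative and may contain a cross term, and the control weight may be singular where the control creates noise. Neither the second block nor the infinite-dimensional control can be dispensed with (Remark \ref{rmk:sharp}). The jump intensity is finite throughout.

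Three earlier lines of work are close to ours.
\begin{itemize}
\item For \emph{linear} maps, the generators of completely positive semigroups were found by Lindblad \cite{Li} and by Gorini, Kossakowski and Sudarshan \cite{GKS}. For stochastic cocycles see \cite{LP}.
\item For \emph{scalar} nonlinear maps, Coquet, Hu, M\'emin and Peng \cite{CHMP} represented dominated time consistent expectations by BSDEs. Jumps are treated in \cite{Ro} and quadratic growth in \cite{HMPS}. There the generator has no prescribed algebraic form.
\item For a \emph{single deterministic} map which is monotone at all matrix sizes, representation formulas were obtained by Pascoe and Tully-Doyle \cite{PT} and, in terms of Schur complements, by P\'alfia \cite{Pa}. Deterministic chains of normalized noncommutative analytic maps are studied by Jekel \cite{Je}.
\end{itemize}
To our knowledge, no characterization of the stochastic Riccati equation was known, with or without jumps. In the algebraic part of the proof we use the block matrix argument of Hansen and Pedersen \cite{HP}, the noncommutative perspective \cite{Ef,ENE}, the separation idea of Effros and Winkler \cite{EW} (which is also the tool of \cite{Pa}), and conditional positivity as in \cite{GKS,Li}.

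The paper is arranged as follows. Section 2 fixes the notation and recalls two known results. Section 3 formulates the LQ problem and the axioms, and gives their elementary properties. Section 4 constructs a generator from the axioms and derives a BSDE. Section 5 builds the control system from the generator and presents the main results.

\section{Notation and Preliminaries}

Fix $T>0$ and integers $n\ge1$, $d\ge0$. Let $Z$ be a Borel subset of $\R$ with a finite measure $\nu$, possibly zero. Put $\bar Z=Z\times[0,1]$ and $\bar\nu=\nu\otimes\mathrm{Leb}$. The probability space carries independent Brownian motions $W^1,W^2,\dots$ and an independent Poisson random measure $\pi$ on $\bar Z\times[0,T]$ with characteristic measure $\bar\nu$. Let $\mu$ be the image of $\pi$ on $Z\times[0,T]$, and let $\tilde\mu,\tilde\pi$ be the compensated measures.

Let $\{\cF_t\}$ be the augmented filtration of $W=(W^1,\dots,W^d)$ and $\mu$, and let $\{\cG_t\}$ be that of all the noises. The motions $W^i$, $i>d$, and the marks in $[0,1]$ are called \emph{hidden}. ``Predictable'' refers to $\{\cF_t\}$ unless stated otherwise. We use the following notation.

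\begin{itemize}
\item $S^q$: the real symmetric $q\times q$ matrices, with the usual order and the norm $|M|^2=\tr M^2$. A star denotes the transpose or adjoint.
\item $\R^{nk}=(\R^n)^k$, where $k$ is called the \emph{level}. A real $k'\times k$ matrix $\xi$ acts from $\R^{nk}$ to $\R^{nk'}$ by $(\xi x)_a=\sum_b\xi_{ab}x_b$.
\item A matrix, random variable or process $M$ has \emph{range} $r\ge1$ if $r^{-1}I\le M\le rI$.
\item $\cK^k_t$: the $\cF_t$-measurable $S^{nk}$-valued variables having some deterministic range.
\item $\E_s=\E[\,\cdot\,|\cG_s]$ and $\Var_s M=\E_s|M-\E_sM|^2$. On $\cF_T$-measurable variables $\E_s$ equals $\E[\,\cdot\,|\cF_s]$.
\item $\mathscr P$: the predictable $\sigma$-field, with the measure $\m=dt\otimes dP$.
\item A \emph{jet} of level $k$ and range $r$: a triple $p=(K,L,J)$ of $S^{nk}$-valued processes. Here $K$ is predictable, $J$ is $\mathscr P\otimes\mathscr B(Z)$-measurable, both have range $r$, and $L=(L^1,\dots,L^d)\in L^2(\m)$. Sums, direct sums and congruences of jets are taken componentwise.
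\item A jet is \emph{constant} if it does not depend on $(t,\omega)$. We write $\iota=(I,0,I)$. Convergence of jets means $L^2$ convergence of the components, with a common range.
\end{itemize}

The letter $C$, when it is not a coefficient, denotes a constant which may depend on the level and the range. We use two known results; see \cite{TL} for the first and \cite{DM} for the second.

\begin{lem}\label{lem:rep}
Every locally square integrable $\{\cF_t\}$-martingale starting at zero has the form $\int\sum_{i\le d}L^idW^i+\iint H\,d\tilde\mu$. If it is square integrable, so are $L$ and $H$.
\end{lem}

\begin{lem}\label{lem:quasi}
Let $K$ be bounded and $\{\cF_t\}$-adapted, and let $\sum_j\E|\E_{t_j}K_{t_{j+1}}-K_{t_j}|$ be bounded over all deterministic partitions. Then $K$ converges a.s.\ along every decreasing sequence of times. If $K$ is right continuous in $L^1$, it has a c\`adl\`ag version $K_0+\cM+\cA$, where $\cM$ is a martingale with bounded jumps and $\cA$ is predictable with integrable variation.
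\end{lem}

\section{Formulation of the Problem and Elementary Results}

Consider the linear system in $\R^n$
\begin{equation}\label{eq:state}
dX_t=(A_tX_t+B_tu_t)dt+\sum_{i\ge1}(C^i_tX_t+D^i_tu_t)dW^i_t+\int_{\bar Z}(E_tX_{t-}+F_tu_t)(z)\,\tilde\pi(dz,dt)
\end{equation}
with the running cost
\[
c_t(x,u)=\la Q_tx,x\ra+2\la S_tx,u\ra+\la N_tu,u\ra .
\]
An admissible control is an $\ell^2$-valued $\{\cG_t\}$-predictable process with $\E\int|u|^2dt<\infty$. By a \emph{system} we mean a set of coefficients satisfying the next two assumptions.

\begin{ass}\label{ass:1}
The pairs $(A,B)$, $(C,D)$, $(E,F)$ are linear operators from $\R^n\times\ell^2$ into $\R^n$, $\ell^2(\R^n)$, $L^2(\bar\nu;\R^n)$ respectively, and $Q,N$ are symmetric. All coefficients are uniformly bounded in operator norm, and are $\{\cF_t\}$-predictable when applied to a fixed vector.
\end{ass}

\begin{ass}\label{ass:2}
We have $c_t\ge0$, and $N+D^*D+F^*F\ge\delta I$ for a constant $\delta>0$.
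\end{ass}

A problem with finitely many controls is included by giving the remaining coordinates unit cost and no effect on the state. In particular the problems of \cite{Me,ZDM} are included.

At level $k$ we run $k$ copies of \eqref{eq:state}. They have the same coefficients and the same noise, each has its own control, and their running costs are added. We keep the same letters for the resulting block diagonal coefficients. For $M\in\cK^k_t$ and $s\le t$, the value matrix is defined by
\begin{equation}\label{eq:value}
\la\cV_{s,t}(M)x,x\ra=\operatorname*{ess\,inf}_u\ \E_s\Big[\int_s^tc(X,u)\,d\tau+\la MX_t,X_t\ra\Big],\qquad X_s=x\in\R^{nk}.
\end{equation}

Write $\beta=Ax+Bu$, $\sigma=Cx+Du$ and $\gamma=Ex+Fu$. For a jet $p=(K,L,J)$ the Hamiltonian is
\begin{equation}\label{eq:ham}
\begin{split}
\cH(p;x,u)={}&c(x,u)+2\la Kx,\beta\ra+\sum_{i\ge1}\la K\sigma^i,\sigma^i\ra+2\sum_{i\le d}\la L^ix,\sigma^i\ra\\
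&+\int_{\bar Z}\big[\la J\gamma,\gamma\ra+2\la(J-K)x,\gamma\ra\big]d\bar\nu\\
=:{}&\la\hat Qx,x\ra+2\la\hat Bu,x\ra+\la\hat Nu,u\ra .
\end{split}
\end{equation}
If $p$ has range $r$, then $\hat N=N+D^*KD+F^*JF\ge(\delta/r)I$. Hence
\[
\min_u\cH(p;x,u)=\la g(p)x,x\ra,\qquad g(p):=\hat Q-\hat B\hat N^{-1}\hat B^*,
\]
and the minimum is attained at $u=\Theta x$ with $\Theta=-\hat N^{-1}\hat B^*$. The BSRDEJ on $[0,t]$ is
\begin{equation}\label{eq:ric}
dK_s=-g(K_{s-},L_s,K_{s-}+H_s)\,ds+\sum_{i\le d}L^i_sdW^i_s+\int_ZH_s(\theta)\tilde\mu(d\theta,ds),\qquad K_t=M.
\end{equation}
With finitely many controls, no hidden noise and $S=0$, this is the equation of \cite{Me}. A \emph{positive solution} is a solution for which $K$ is $\{\cF_s\}$-adapted with a deterministic range and $(K_-,L,K_-+H)$ is a jet.

We now state the axioms. They do not refer to a system.

\begin{dfn}\label{def:flow}
A \emph{monotone flow} is a family of maps $\cR_{s,t}:\cK^k_t\to\cK^k_s$, for $0\le s\le t\le T$ and $k\ge1$, with the following properties.
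\begin{itemize}
\item[(M1)] $\cR_{t,t}$ is the identity and $\cR_{s,t}\cR_{t,t'}=\cR_{s,t'}$. If $M=M'$ on an event of $\cF_s$, then $\cR_{s,t}(M)=\cR_{s,t}(M')$ on that event.
\item[(M2)] If $M\le M'$, then $\cR_{s,t}(M)\le\cR_{s,t}(M')$.
\item[(M3)] $\cR_{s,t}(M\oplus M')=\cR_{s,t}(M)\oplus\cR_{s,t}(M')$, and $\cR_{s,t}(O^*MO)=O^*\cR_{s,t}(M)O$ for every constant orthogonal $k\times k$ matrix $O$.
\item[(M4)] If $M_l\to M$ in probability with a common range, then $\cR_{s,t}(M_l)\to\cR_{s,t}(M)$ in probability.
\item[(M5)] For each level and range there is a constant $C$ such that $\cD_{s,t}(M):=\cR_{s,t}(M)-\E_sM$ satisfies
\[
|\cD_{s,t}(M)|\le C\,(t-s+\Var_sM).
\]
\end{itemize}
\end{dfn}

\begin{pro}\label{pro}
Determine all monotone flows.
\end{pro}

The next two lemmas use standard LQ arguments; compare \cite{Ta15,ZDM}.

\begin{lem}\label{lem:lq}
The value $\cV$ of every system is a monotone flow.
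\end{lem}

\begin{proof}
We have $\cH(\iota;x,u)\ge\frac\delta2|u|^2-\lambda|x|^2$ for some $\lambda>0$. It\^o's formula for $e^{\lambda(\cdot-s)}|X|^2$ then gives $\delta_1>0$ such that, for every stopping time $\tau\in[s,t]$,
\begin{equation}\label{eq:coer}
\E_s\Big[|X_\tau|^2+\int_s^\tau c(X,u)\Big]\ge\delta_1\Big(|X_s|^2+\E_s\int_s^\tau|u|^2\Big).
\end{equation}
So the expected cost is a bounded coercive quadratic form in $(X_s,u)$, where $X_s\in L^2(\cG_s)$. It has a unique minimizer $u$ for each $X_s$. The minimum is a bounded coercive quadratic form in $X_s$ which splits over disjoint events of $\cG_s$. It therefore equals $\E\la\cV_{s,t}(M)X_s,X_s\ra$ for a $\cG_s$-measurable matrix with a deterministic range, and \eqref{eq:value} holds.

Let $\mathcal N$ be generated by $\cF_s$ and all noise increments after $s$. The coefficients and $M$ are $\mathcal N$-measurable. If $X_s=x$, conditioning an admissible pair $(X,u)$ on $\mathcal N$ gives an admissible pair, whose cost is no larger by Jensen's inequality. Hence the optimal pair is $\mathcal N$-measurable. As the increments are independent of $\cG_s$, the matrix $\cV_{s,t}(M)$ is $\cF_s$-measurable.

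The composition rule follows by minimizing first over the later part of the control. Locality, (M2) and (M3) are immediate from \eqref{eq:value} and the linearity of \eqref{eq:state}.

For (M4), let $X$ be optimal for $M$ from $x$, and let $M'$ have range $r$. Expand the cost with weight $M'$ around this control and use the first order condition for $M$. This gives
\[
-r\,\E_s|(M'-M)X_t|^2\le\la(\cV_{s,t}(M')-\cV_{s,t}(M))x,x\ra-\E_s\la(M'-M)X_t,X_t\ra\le0,
\]
and dominated convergence applies.

For (M5), let $|x|=1$, $h=t-s$, $\Delta=X_t-x$, $\bar M=\E_sM$ and $e=\E_s\int_s^t|u|^2$. The cost minus $\la\bar Mx,x\ra$ is
\[
\E_s\Big[\int_s^tc+\la M\Delta,\Delta\ra\Big]+2\la\bar Mx,\E_s\Delta\ra+2\E_s\la(M-\bar M)x,\Delta\ra .
\]
We have $\E_s|\Delta|^2\le C(h+e)$ and $|\E_s\Delta|^2\le Ch(h+e)$. So the last two terms are bounded by $C(h+\Var_sM)^{1/2}(h+e)^{1/2}$. The first term is at most $Ch$ when $u=0$. In general it is at least $\delta_2e-Ch$ with $\delta_2>0$: split $X$ into the solutions with data $(x,0)$ and $(0,u)$, and apply \eqref{eq:coer} to the second. Taking $u=0$ for the upper bound and using Young's inequality for the lower bound, we get (M5).
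\end{proof}

Let $dY=a\,d\tau+\sum_{i\le d}L^idW^i+\int Hd\tilde\mu$, and suppose that $p^Y=(Y_-,L,Y_-+H)$ is a jet. By It\^o's formula and \eqref{eq:ham}, the process
\begin{equation}\label{eq:square}
\la YX,X\ra+\int_s^\cdot\Big[c(X,u)-\la(a+g(p^Y))X,X\ra-\la\hat N(u-\Theta X),u-\Theta X\ra\Big]d\tau
\end{equation}
is a local martingale. Here $\hat N$ and $\Theta$ are evaluated at $p^Y$.

\begin{lem}\label{lem:ver}
If $(K,L,H)$ is a positive solution of \eqref{eq:ric}, then $K_s=\cV_{s,t}(M)$. In particular there is at most one positive solution.
\end{lem}

\begin{proof}
Use \eqref{eq:square} with $Y=K$. For an admissible control $\E\sup|X|^2<\infty$, so localization shows that its cost is at least $\la K_sx,x\ra$, with equality if $u=\Theta X_-$. Since $|\Theta|\le C(1+|L|)$, the closed loop equation is a linear equation driven by a matrix semimartingale, and it has a solution. Along a localizing sequence $\tau_l$,
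\[
\E_s\Big[\la K_{\tau_l}X_{\tau_l},X_{\tau_l}\ra+\int_s^{\tau_l}c\Big]=\la K_sx,x\ra .
\]
As $K$ is uniformly positive, \eqref{eq:coer} shows that $\Theta X_-$ is admissible. Finally, $K$ determines $L$ and $H$.
\end{proof}

\begin{lem}\label{lem:elem}
Let $\cR$ be a monotone flow, and write $h=t-s$.
\begin{itemize}
\item[(i)] $\cR_{s,t}$ is concave, and $\cR_{s,t}(\lambda M)\ge\lambda\cR_{s,t}(M)$ for $0<\lambda\le1$. Only (M2) and (M3) are needed for this.
\item[(ii)] If $M$ has range $r$, then $\cR_{s,t}(M)$ has range $re^{Ch}$.
\item[(iii)] $\cR^\sharp_{s,t}(M)=\cR_{s,t}(M^{-1})^{-1}$ is a monotone flow.
\item[(iv)] For $0<\lambda\le1$ we have $\cD_{s,t}(M)\le C(\lambda\Var_sM+h/\lambda)I$.
\item[(v)] If $M$ has range $r$, $0<\lambda\le1$, and $M'$ is symmetric and $\cF_t$-measurable with $|M'|\le\lambda/(2r)$, then
\[
|\cD_{s,t}(M+M')-\cD_{s,t}(M)|\le C\big[\lambda(h+\Var_sM)+\lambda^{-1}\Var_sM'\big].
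\]
\end{itemize}
\end{lem}

\begin{proof}
We omit the indices $s,t$.

(i) A rotation of the copies turns $M\oplus M'$ into a bounded block matrix with upper left block $M_\lambda=\lambda M+(1-\lambda)M'$. This matrix is at most $(M_\lambda+\varepsilon I)\oplus C_\varepsilon I$. By (M2) and (M3),
\[
\lambda\cR(M)+(1-\lambda)\cR(M')\le\cR(M_\lambda+\varepsilon I).
\]
Taking $M'=\varepsilon I$ with $\varepsilon$ small gives $\lambda\cR(M)\le\cR(\lambda'M)$ for $\lambda<\lambda'\le1$. Letting $\lambda\uparrow\lambda'$ proves the second claim. It implies $\cR(M_\lambda+\varepsilon I)\le(1+r\varepsilon)\cR(M_\lambda)$, and concavity follows.

(ii) By (M5), $|\cR(I)-I|\le Ch$. By (i) and (M2), $r^{-1}\cR(I)\le\cR(M)\le r\cR(I)$. Compose these bounds over a fine partition of $[s,t]$.

(iii) Inversion reverses the order and is smooth on the matrices of a given range. Hence (M1)--(M4) hold. Also $\Var_s(M^{-1})+|\E_sM^{-1}-(\E_sM)^{-1}|\le C\Var_sM$, which together with (ii) gives (M5).

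(iv) The function $f(\lambda)=\cD(\E_sM+\lambda(M-\E_sM))$ is concave, and $|f(\lambda)|\le C(h+\lambda^2\Var_sM)$. Use $f(1)\le f(0)+(f(\lambda)-f(0))/\lambda$.

(v) The matrices $M\pm M'/\lambda$ have range $2r$. By concavity,
\[
\lambda[\cD(M+M'/\lambda)-\cD(M)]\le\cD(M+M')-\cD(M)\le\lambda[\cD(M)-\cD(M-M'/\lambda)].
\]
Apply (M5) to both sides.
\end{proof}

\section{The Generator of a Monotone Flow}

In this section $\cR$ is a fixed monotone flow. We construct its generator and show that $\cR$ is the solution operator of the corresponding BSDE.

For $m\ge1$ put $h=2^{-m}T$ and $t_j=jh$. We write $\E_j$, $\Var_j$, $\cD_j$ for $\E_{t_j}$, $\Var_{t_j}$, $\cD_{t_j,t_{j+1}}$, and $\Delta_j$ for the increment over $(t_j,t_{j+1}]$. A family of $\cF_{t_j}$-measurable variables is identified with the step process taking these values on the intervals $(t_j,t_{j+1}]$. These step processes generate a $\sigma$-field $\mathscr P_m$, and $\mathscr P_m$ increases to $\mathscr P$ up to null sets. For a jet $p$ put
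\[
\cM^p=\int\sum_{i\le d}L^idW^i+\iint(J-K)\,d\tilde\mu,\qquad v=|L|^2+\int_Z|J-K|^2d\nu .
\]

\begin{dfn}
An array $M_j=M^m_j\in\cK^k_{t_{j+1}}$, given for all large $m$ with a common range, \emph{approximates} $p$ if, as $m\to\infty$,
\[
\E_jM_j\to K\ \text{ in }L^2(\m),\qquad\sum_j\E|M_j-\E_jM_j-\Delta_j\cM^p|^2\to0 .
\]
\end{dfn}

For such an array, martingale convergence along $\mathscr P_m$ gives
\begin{equation}\label{eq:var}
h^{-1}\Var_jM_j\to v\quad\text{in }L^1(\m).
\end{equation}

Every jet of range $r$ has an approximating array of range $2r$. Suppose first that $L$ is bounded and that $p$ is $\mathscr P_{m_0}$-measurable in $(t,\omega)$. Put $w_j=\Delta_jW\,1_{\{|\Delta_jW|\le h^{1/4}\}}$ and
\begin{equation}\label{eq:array}
M_j=\begin{cases}K+\sum_iL^iw^i_j,&\text{if $\mu$ has no atom in }(t_j,t_{j+1}],\\ J(\theta_j),&\text{if the first such atom has mark }\theta_j.\end{cases}
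\end{equation}
Then $\E_j|M_j-K-\Delta_j\cM^p|^2\le Ch^2$, so this array approximates $p$. Such jets are dense among the jets of range $r$, and a diagonal choice covers the general case.

\begin{thm}\label{thm:gen}
For every jet $p$ there is $G(p)\in L^1(\m;S^{nk})$ such that $h^{-1}\cD_j(M_j)\to G(p)$ weakly in $L^1(\m)$ for every array approximating $p$.
\end{thm}

\begin{proof}
By (M5) and \eqref{eq:var}, the processes $h^{-1}\cD_j(M_j)$ are uniformly integrable. It suffices to show that their integrals over $(s_0,s_1]\times\Omega'$, with $s_0,s_1$ dyadic and $\Omega'\in\cF_{s_0}$, have a limit that does not depend on the array. We chain the entries of the array into martingales on short blocks and apply (M4) on each block.

\emph{Step 1: a good set.} Let $r$ be a range of the jet and the array. Fix $\rho\ge1$, $0<\varepsilon\le1/(8r)$ and a small $\eta=2^{-m_0}T$ dividing $s_0$ and $s_1$. Cut $(0,T]$ into blocks $(s,s+\eta]$. Let $K^\circ$ be the $\m$-conditional expectation of $K$ given $\mathscr P_{m_0}$. On each block it is an $\cF_s$-measurable matrix of range $r$. Define the predictable sets
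\[
\Xi_0=\{|K-K^\circ|<\varepsilon,\ v<\rho\},\qquad
\Xi=\Xi_0\cap\Big\{(t,\omega):\sup_{s\le\tau<t}\Big|\int_s^\tau1_{\Xi_0}d\cM^p\Big|<\varepsilon\Big\},
\]
where $s$ is the left end of the block containing $t$. By Doob's inequality and $K^\circ\to K$,
\begin{equation}\label{eq:good}
\m(\{v<\rho\}\setminus\Xi)\to0\quad\text{as }\eta\to0 .
\end{equation}

\emph{Step 2: a martingale on each block.} Fix a block; sums below run over its steps. Let $\chi^\circ_j$ be the indicator of the $\cF_{t_j}$-event on which
\[
\m(\Xi\,|\,\mathscr P_m)>\tfrac12\ \text{ on step $j$},\qquad|\E_jM_j-K^\circ|\le2\varepsilon,\qquad\Var_jM_j\le2\rho h .
\]
Then $\chi^\circ\to1_\Xi$ in measure as $m\to\infty$. So the sums $Y^\circ_j=\sum_{l<j}\chi^\circ_l(M_l-\E_lM_l)$ satisfy
\[
\max_j\Big|Y^\circ_j-\int_s^{t_j}1_\Xi\,d\cM^p\Big|\to0\quad\text{in }L^2 .
\]
If $(t,\omega)\in\Xi$, the last integral has norm less than $\varepsilon$ at all grid times before $t$. Hence
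$\chi_j=\chi_j^\circ1_{\{\max_{l\le j}|Y^\circ_l|\le2\varepsilon\}}$ also tends to $1_\Xi$ in measure. Put
\[
Y_{t_j}=K^\circ+\sum_{l<j}\chi_l(M_l-\E_lM_l).
\]
If $\chi_j=0$, then $Y_{t_{j+1}}=Y_{t_j}$. If $\chi_j=1$, then $Y_{t_{j+1}}-M_j=Y_{t_j}-\E_jM_j$ is $\cF_{t_j}$-measurable and has norm at most $4\varepsilon$. Thus $Y$ is a martingale of range $2r$ with $\Var_jY_{t_{j+1}}\le2\rho h$. Moreover,
\[
Y_{s+\eta}\to\bar Y_s:=K^\circ+\int_s^{s+\eta}1_\Xi\,d\cM^p\quad\text{in }L^2,
\]
and $\bar Y_s$ does not depend on the array. By locality, Lemma \ref{lem:elem}(v) with $\lambda=8r\varepsilon$, and (M5),
\begin{equation}\label{eq:step}
|\cD_j(Y_{t_{j+1}})-\cD_j(M_j)|\le C\varepsilon\rho h+C(1-\chi_j)(h+\Var_jM_j).
\end{equation}

\emph{Step 3: approximate additivity.} Let $[a,a']$ be a dyadic subinterval of the block, of length at least $2h$, with midpoint $b$. By (M1) and the martingale property,
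\[
\cD_{a,a'}(Y_{a'})=\cD_{a,b}\big(Y_b+\cD_{b,a'}(Y_{a'})\big)+\E_a\cD_{b,a'}(Y_{a'}).
\]
By (M5), $|\cD_{b,a'}(Y_{a'})|\le C\rho(a'-a)$. For small $\eta$ we may apply Lemma \ref{lem:elem}(v) with $\lambda$ a constant multiple of $\rho(a'-a)$. We get
\[
|\cD_{a,a'}(Y_{a'})-\cD_{a,b}(Y_b)-\E_a\cD_{b,a'}(Y_{a'})|\le C\rho^2(a'-a)^2 .
\]
Summing over all these subintervals gives
\begin{equation}\label{eq:add}
\Big|\cD_{s,s+\eta}(Y_{s+\eta})-\E_s\sum_j\cD_j(Y_{t_{j+1}})\Big|\le C\rho^2\eta^2 .
\end{equation}

\emph{Step 4: the limit.} Sum \eqref{eq:step} and \eqref{eq:add} over $(s_0,s_1]$ and use (M4):
\[
\limsup_{m\to\infty}\Big|\E1_{\Omega'}\sum_j\cD_j(M_j)-\E1_{\Omega'}\sum_s\cD_{s,s+\eta}(\bar Y_s)\Big|
\le C\Big(\varepsilon\rho+\rho^2\eta+\int_{\Xi^c}(1+v)\,d\m\Big).
\]
The second sum depends neither on $m$ nor on the array. By \eqref{eq:good}, the right side is arbitrarily small if we choose $\rho$ large, then $\varepsilon$ small, then $\eta$ small. This proves the theorem.
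\end{proof}

\begin{lem}\label{lem:G}
The generator has the following properties.
\begin{itemize}
\item[(i)] $|G(p)|\le C(1+|L|^2)$. If $p_l\to p$, then $G(p_l)\to G(p)$ weakly in $L^1(\m)$.
\item[(ii)] $G(1_\Xi p+1_{\Xi^c}p')=1_\Xi G(p)+1_{\Xi^c}G(p')$ for $\Xi\in\mathscr P$.
\item[(iii)] $G$ is concave, $G(p\oplus p')=G(p)\oplus G(p')$, and $G(\lambda p)\ge\lambda G(p)$ for $0<\lambda\le1$.
\item[(iv)] $U^*G(p)U\le G(U^*pU)$ for every predictable $k\times k'$ matrix $U$ with $U^*U=I$.
\item[(v)] Let $p$ be constant. Let $x,y,z^1,\dots,z^d\in\R^{nk}$ with $\la x,y\ra=0$, and let $J':Z\to S^{nk}$ be bounded, measurable and nonnegative. Put $p'=p+(yy^*,(yz^{i*}+z^iy^*)_{i\le d},J')$. Then
\[
\la(G(p')-G(p))x,x\ra+\sum_{i\le d}\la z^i,x\ra^2+\int_Z\la J'x,x\ra\,d\nu\ge0 .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The bound follows from (M5) and \eqref{eq:var}. Let $p_l\to p$ with range $r$, take arrays of range $2r$ for the $p_l$, and fix a bounded test process $f$. Choose $m_l\uparrow\infty$ so that, for $m\ge m_l$, the array of $p_l$ has approximation errors below $1/l$ and $\int fh^{-1}\cD_j\,d\m$ is within $1/l$ of $\int fG(p_l)\,d\m$. The array equal to that of $p_l$ for $m_l\le m<m_{l+1}$ approximates $p$. Hence $\int fG(p_l)\,d\m\to\int fG(p)\,d\m$.

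(ii) For $\Xi\in\mathscr P_{m_0}$, paste two arrays and use (M1). The general case follows from (i).

(iii) Take convex combinations, direct sums and multiples of arrays, and use (M3) and Lemma \ref{lem:elem}(i).

(iv) In the same way $G(O^*pO)=O^*G(p)O$ for constant orthogonal $O$. By (ii) and (i) this extends to predictable $O$. Completing $U$ to an orthogonal matrix, we may assume that $U$ is the inclusion of the first $k'$ copies. For $O=I\oplus(-I)$, the average of $p$ and $O^*pO$ is the block diagonal part of $p$. Apply (iii) to this average and take the upper left block.

(v) Start from the array \eqref{eq:array} for $p$. Add $(y+\sum_iw^i_jz^i)(y+\sum_iw^i_jz^i)^*$ in the first case and $J'(\theta_j)$ in the second. The new array $M'_j\ge M_j$ approximates $p'$, and
\[
\la\E_j(M'_j-M_j)x,x\ra=h\Big(\sum_i\la z^i,x\ra^2+\int_Z\la J'x,x\ra\,d\nu\Big)+o(h).
\]
By (M2), $\cD_j(M'_j)-\cD_j(M_j)\ge-\E_j(M'_j-M_j)$. Divide by $h$ and pass to the limit.
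\end{proof}

\begin{thm}\label{thm:bsde}
Let $M\in\cK^k_t$. Then $K_s=\cR_{s,t}(M)$ has a c\`adl\`ag version, and there are $L,H$ such that $p=(K_-,L,K_-+H)$ is a jet and
\[
dK=-G(p)\,ds+\sum_{i\le d}L^idW^i+\int_ZH\,d\tilde\mu\quad\text{on }[0,t].
\]
\end{thm}

\begin{proof}
\emph{Step 1: $K$ is a semimartingale.} By Lemma \ref{lem:elem}(ii), $K$ has a deterministic range. Take any partition $(s_j)$ of $[0,t]$, with steps $h_j$, and put
\[
a_j=\E_{s_j}K_{s_{j+1}}-K_{s_j}=-\cD_{s_j,s_{j+1}}(K_{s_{j+1}}),\qquad v_j=\Var_{s_j}K_{s_{j+1}}.
\]
By Lemma \ref{lem:elem}(iv),
\begin{equation}\label{eq:oneside}
a_j\ge-C(\lambda v_j+h_j/\lambda)I,\qquad0<\lambda\le1 .
\end{equation}
Since $K$ is positive and bounded, a small fixed $\lambda$ gives
\[
\E_{s_j}|K_{s_{j+1}}|^2-|K_{s_j}|^2\ge v_j+2\tr(K_{s_j}a_j)\ge\tfrac12v_j-Ch_j .
\]
Thus $\sum\E v_j\le C$, and $\sum\E|a_j|\le C$ by (M5), uniformly in the partition. If $\tau_l\downarrow s$, Lemma \ref{lem:quasi} shows that $K_{\tau_l}$ has a limit. This limit is $\cF_s$-measurable, so $\Var_sK_{\tau_l}\to0$, and by (M5) the limit is $K_s$. Hence $K=K_0+\cM+\cA$ as in Lemma \ref{lem:quasi}.

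\emph{Step 2: $\cA$ is absolutely continuous.} By \eqref{eq:oneside},
\[
\E\int f\,d\cA\ge-C\Big(\lambda+\lambda^{-1}\int f\,d\m\Big)I
\]
for every predictable step process $f$ with values in $[0,1]$. By density this holds for every predictable $f$ with values in $[0,1]$.

Let $\Xi\in\mathscr P$ be $\m$-null. Taking $f$ supported in $\Xi$ and letting $\lambda\to0$, we see that $\int1_\Xi d\cA$ is nondecreasing in the matrix order. By Lemma \ref{lem:rep}, $\int1_\Xi d\cM=0$. So $\int1_\Xi dK$ is nondecreasing. By Lemma \ref{lem:elem}(iii), the same is true of $\int1_\Xi\,d(K^{-1})$.

Inversion reverses the order, so $K$ has no jump on $\Xi$. It\^o's formula now gives
\[
\int1_\Xi\,d(K^{-1})=-\int1_\Xi K_-^{-1}(d\cA)K_-^{-1}.
\]
The left side is nondecreasing and the right side is nonincreasing, so both vanish. Therefore $\int1_\Xi d\cA=0$. By the Radon--Nikodym theorem on $\mathscr P$, $d\cA=a\,ds$ with $a\in L^1(\m)$.

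\emph{Step 3: the drift.} It\^o's formula for $|K|^2$ gives $\E[\cM]_t=\E[K]_t<\infty$. So $\cM$ has square integrable integrands $L,H$. As observed in \cite{ZDM}, $K_-+H$ equals $K$ at the atoms of $\mu$. By compensation it has the same range as $K$, $\m\otimes\nu$-a.e. Extend $K$ by $M$ after time $t$. Then $p$ is a jet and $\cM^p=\cM$.

On the dyadic grids $\sum_j|\Delta_j\cA|^2\to0$ a.s., because $\cA$ is continuous with finite variation. The convergence also holds in $L^1$. Indeed, boundedness of $K$ gives $|\Delta_j\cA|^2\le C|\Delta_j\cA|+|\Delta_j\cM|^2$, and $\sum_j|\Delta_j\cM|^2$ converges in $L^1$. Hence the array $K_{t_{j+1}}$ approximates $p$. For the steps inside $[0,t]$,
\[
h^{-1}\cD_j(K_{t_{j+1}})=-h^{-1}\E_j\Delta_j\cA\to-a\quad\text{in }L^1(\m).
\]
Theorem \ref{thm:gen} gives $a=-G(p)$ on $[0,t]$.
\end{proof}

\section{Backward Stochastic Riccati Equations with Jumps}

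It remains to show that $G$ is the Riccati generator of a system. Let $\mathcal Q$ be the countable set of constant jets, of all levels, for which $K$ and $L$ are rational and $J$ takes finitely many rational values on sets from a fixed countable algebra generating $\mathscr B(Z)$.

\begin{lem}\label{lem:dense}
Let $G$ be the generator of a monotone flow and $g$ the Riccati generator of a system. If $G(p)=g(p)$ for all $p\in\mathcal Q$, then $G=g$ on all jets.
\end{lem}

\begin{proof}
By Lemma \ref{lem:G}(ii), equality holds for jets taking finitely many values in $\mathcal Q$. Every jet $p$ is the limit of such jets $p_l$, and we may assume a.e.\ convergence. For a.e.\ $(t,\omega)$ the operators $\hat N(p_l)$ converge strongly and are uniformly positive, so their inverses converge strongly. Also $\hat Q(p_l)$ and the vectors $\hat B(p_l)^*x$ converge. Since $|g(p_l)|\le C(1+|L_l|^2)$, we get $g(p_l)\to g(p)$ in $L^1(\m)$. Now use Lemma \ref{lem:G}(i).
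\end{proof}

\subsection{Derivation of the control system}

The idea is to take a supporting linear functional of $G$ at a large direct sum of jets. The space that indexes the copies then becomes the space of state--control pairs.

\begin{thm}\label{thm:real}
For every monotone flow there is a system with $N+D^*D+F^*F=I$ and $g=G$.
\end{thm}

\begin{proof}
\emph{Step 1: homogenization.} Let $\mathcal E_k$ be the space of bounded predictable tuples $(R,K,L,J)$, with the supremum norm, where $R$ has values in $S^k$ and $(K,L,J)$ is as in a jet but without positivity. Let $\mathcal O_k$ be the open cone on which $R,K,J$ are uniformly positive. On $\mathcal O_k$ define
\[
\hat G(R,p)=R^{1/2}G(R^{-1/2}pR^{-1/2})R^{1/2}.
\]
Let $p$ be a bounded jet of level $k'$, and let $\xi$ be a bounded predictable $k'\times k$ matrix with $\xi^*\xi$ uniformly positive. Lemma \ref{lem:G}(iv) with $U=\xi(\xi^*\xi)^{-1/2}$ gives
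\begin{equation}\label{eq:trans}
\xi^*G(p)\xi\le\hat G(\xi^*\xi,\xi^*p\xi).
\end{equation}
Take for $\xi$ the column with blocks $R_1^{1/2},R_2^{1/2}$, and for $p$ the direct sum of the two jets $R_i^{-1/2}p_iR_i^{-1/2}$. Then \eqref{eq:trans} says that $\hat G$ is superadditive. It is positively homogeneous, hence concave.

\emph{Step 2: supporting functionals.} Let $p_1=\iota$ at level $n$, and let $V_1=(e_1,\dots,e_n)\in(\R^n)^n$. Let $(p_l,V_l)_{l\ge2}$ enumerate all pairs in which $p_l\in\mathcal Q$ and $V_l$ is a coordinate vector of $\R^{nk_l}$, where $k_l$ is the level of $p_l$. Put
\[
\kappa_l=k_1+\dots+k_l,\qquad V^{(l)}=(V_1,\dots,V_l),\qquad\zeta_l=(I,p_1\oplus\dots\oplus p_l)\in\mathcal O_{\kappa_l},
\]
\[
\varphi_l(\zeta)=\int\la\hat G(\zeta)V^{(l)},V^{(l)}\ra\,d\m,\qquad\zeta\in\mathcal O_{\kappa_l}.
\]
The function $\varphi_l$ is concave, positively homogeneous and locally bounded. Apply the Hahn--Banach theorem to its directional derivative at $\zeta_l$. We get a bounded linear functional $\psi_l$ on $\mathcal E_{\kappa_l}$ with
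\begin{equation}\label{eq:supp}
\psi_l\ge\varphi_l\ \text{ on }\mathcal O_{\kappa_l},\qquad\psi_l(\zeta_l)=\varphi_l(\zeta_l).
\end{equation}
We choose these functionals consistently. On block diagonal tuples, $\varphi_{l+1}$ is the sum of $\varphi_l$ and the analogous function for $(p_{l+1},V_{l+1})$. Add to $\psi_l$ a supporting functional of the second summand, and extend the sum by the Hahn--Banach theorem to get $\psi_{l+1}$.

For small $\zeta\in\mathcal E_{\kappa_l}$, \eqref{eq:supp} gives
\begin{equation}\label{eq:sand}
\varphi_l(\zeta_l+\zeta)-\varphi_l(\zeta_l)\le\psi_l(\zeta)\le\varphi_l(\zeta_l)-\varphi_l(\zeta_l-\zeta),
\end{equation}
and the first inequality holds whenever $\zeta_l+\zeta\in\mathcal O_{\kappa_l}$. By Lemma \ref{lem:G}(i), $\psi_l$ is therefore continuous under bounded convergence in measure. So it has integrable symmetric densities:
\[
\psi_l(R,K,L,J)=\int\Big[\tr(\Sigma R)+\tr(\Gamma K)+\sum_{i\le d}\tr(\Lambda^iL^i)+\int_Z\tr(\Pi J)\,d\nu\Big]d\m .
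\]
By \eqref{eq:sand} and Lemma \ref{lem:G}(i),(ii), $|\psi_l(1_\Xi\zeta)|\le C_l\,\m(\Xi)\|\zeta\|_\infty$. Hence $\Sigma$, $\Gamma$, $\Lambda^i$ and $\int|\Pi|d\nu$ are bounded.

By consistency, these densities are the corners of infinite symmetric matrices, which we denote by the same letters. We regard them as quadratic forms on finitely supported vectors. Let $V=(V_1,V_2,\dots)\in(\R^n)^{\mathbb N}$.

\emph{Step 3: drift, diffusion and jumps.} Use the first inequality in \eqref{eq:sand} with the perturbations of Lemma \ref{lem:G}(v), multiplied by indicators of predictable sets. Countably many perturbations suffice to show that, almost everywhere, $\Pi+VV^*\ge0$ and
\begin{equation}\label{eq:cond}
\la\Gamma y,y\ra+2\sum_{i\le d}\la\Lambda^iy,z^i\ra+\sum_{i\le d}\la V,z^i\ra^2\ge0
\end{equation}
for all finitely supported $y,z^i$ with $\la V,y\ra=0$.

Let $f$ be the first coordinate vector, so that $\la V,f\ra=1$, and put $w^\circ=w-\la V,w\ra f$. A symmetric form $\Lambda$ which vanishes on $V^\perp$ can be written as $V\sigma^*+\sigma V^*$, where
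\[
\la\sigma,w\ra=\la\Lambda f,w^\circ\ra+\tfrac12\la\Lambda f,f\ra\la V,w\ra .
\]
For $z^i\perp V$, the left side of \eqref{eq:cond} is affine in $z^i$. Hence $\Lambda^i$ vanishes on $V^\perp$, and $\Lambda^i=V\sigma^{i*}+\sigma^iV^*$ for $i\le d$.

Minimizing \eqref{eq:cond} over the numbers $\la V,z^i\ra$ shows that $\Gamma_1=\Gamma-\sum_{i\le d}\sigma^i\sigma^{i*}$ is nonnegative on $V^\perp$. So the form $\la\Gamma_2w,w\ra=\la\Gamma_1w^\circ,w^\circ\ra$ is nonnegative, and $\Gamma_1-\Gamma_2=Vb^*+bV^*$ for some $b$. The Cholesky algorithm gives measurable factorizations
\[
\Gamma_2=\sum_{i>d}\sigma^i\sigma^{i*},\qquad\Pi(\theta)+VV^*=\sum_{j\ge1}y^j(\theta)y^j(\theta)^*,
\]
in which each entry is a finite sum. With an orthonormal basis $(f_j)$ of $L^2[0,1]$, put
\[
\gamma(\theta,\theta')=\sum_jf_j(\theta')y^j(\theta)-V,\qquad\beta=b+\int_{\bar Z}\gamma\,d\bar\nu .
\]
The components of $\beta$, $\sigma=(\sigma^i)_{i\ge1}$ and $\gamma$ belonging to any fixed copy are bounded predictable processes in $\R^n$, $\ell^2(\R^n)$ and $L^2(\bar\nu;\R^n)$ respectively.

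Let $\xi$ be a constant matrix with $k$ finitely supported rows, let $p$ be a constant jet of level $k$, and put $x=\xi V\in\R^{nk}$. For large $l$, the integrand of $\psi_l(\xi^*\xi,\xi^*p\xi)$ equals
\begin{equation}\label{eq:latent}
\begin{split}
\cH^\circ(p;\xi):={}&\tr(\xi\Sigma\xi^*)+2\la Kx,\xi\beta\ra+\sum_{i\ge1}\la K\xi\sigma^i,\xi\sigma^i\ra+2\sum_{i\le d}\la L^ix,\xi\sigma^i\ra\\
&+\int_{\bar Z}\big[\la J\xi\gamma,\xi\gamma\ra+2\la(J-K)x,\xi\gamma\ra\big]d\bar\nu .
\end{split}
\end{equation}
This has the form \eqref{eq:ham}.

\emph{Step 4: $G$ is the infimum of $\cH^\circ$.} Let $\Xi\in\mathscr P$. Apply \eqref{eq:trans} to the column with blocks $1_\Xi\xi$ and $I$, and to the jet $p\oplus p_1\oplus\dots\oplus p_l$. With \eqref{eq:supp} this gives
\[
\int_\Xi\la G(p)\xi V,\xi V\ra\,d\m+\varphi_l(\zeta_l)\le\varphi_l\big(\zeta_l+1_\Xi(\xi^*\xi,\xi^*p\xi)\big)\le\varphi_l(\zeta_l)+\int_\Xi\cH^\circ(p;\xi)\,d\m .
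\]
Using rational $\xi$ and continuity, we conclude that outside one null set
\begin{equation}\label{eq:pencil}
\la G(p)\xi V,\xi V\ra\le\cH^\circ(p;\xi)\quad\text{for all $\xi$ and all }p\in\mathcal Q .
\end{equation}
Let $\xi_j$ be the coordinate projection onto the $j$th block of copies. Then $\xi_jV=V_j$ and $\sum_{j\le l}(\xi_j^*\xi_j,\xi_j^*p_j\xi_j)=\zeta_l$. By the equality in \eqref{eq:supp}, equality holds a.e.\ in \eqref{eq:pencil} for every pair $(p_j,\xi_j)$.

Now take $p=\lambda\iota$ at level one in \eqref{eq:pencil}, use $G(\lambda\iota)\ge\lambda G(\iota)$, and let $\lambda\downarrow0$ along the rationals. This gives $\Sigma\ge0$.

\emph{Step 5: the controls.} Identify $x\in\R^n$ with the row $(x_1,\dots,x_n,0,\dots)$. By the choice of $V_1$ we have $xV=x$. So every finitely supported row is uniquely $x+\xi$ with $\xi V=0$. For such $\xi$ define the predictable seminorm
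\[
\|\xi\|^2=\cH^\circ(\iota;\xi)=\xi\Sigma\xi^*+|\xi\sigma|^2_{\ell^2}+|\xi\gamma|^2_{L^2(\bar\nu)} .
\]
Inequality \eqref{eq:pencil} for $\iota$ and $x+\xi$ gives $-2\la x,\xi\beta\ra\le C(|x|^2+\|\xi\|^2)$ for all $x$. Here $C$ depends only on the bounds for $G(\iota)$ and for the first block. Hence
\begin{equation}\label{eq:B}
|\xi\beta|\le C\|\xi\| .
\end{equation}

Apply the Gram--Schmidt procedure for $\|\cdot\|$ to a fixed basis of $\{\xi:\xi V=0\}$, replacing each remainder of seminorm zero by $0$. We obtain predictable rows $\xi^1,\xi^2,\dots$, and the nonzero ones are orthonormal. For finitely supported $u\in\ell^2$ put $\xi=x+\sum_ju_j\xi^j$, and define
\[
Ax+Bu=\xi\beta,\quad Cx+Du=\xi\sigma,\quad Ex+Fu=\xi\gamma,\quad c(x,u)=\xi\Sigma\xi^*+\sum_{j:\,\xi^j=0}u_j^2 .
\]
By \eqref{eq:B} and the definition of $\|\cdot\|$, these extend to uniformly bounded coefficients on $\R^n\times\ell^2$. They satisfy $c\ge0$ and $N+D^*D+F^*F=I$.

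Rows of seminorm zero do not affect \eqref{eq:latent}, by \eqref{eq:B} and $\Sigma\ge0$. Therefore
\[
\la g(p)x,x\ra=\inf\{\cH^\circ(p;\xi):\xi V=x\}.
\]
By Step 4, for $p\in\mathcal Q$ the matrix $g(p)-G(p)$ is nonnegative and has zero diagonal, so it vanishes. Lemma \ref{lem:dense} completes the proof.
\end{proof}

We call this system the \emph{canonical system} of the flow. Its \emph{active controls} at $(t,\omega)$ are the vectors of $\ell^2$ supported on $\{j:\xi^j(t,\omega)\neq0\}$.

\subsection{Characterization of BSRDEJ and minimality of the system}

We can now solve Problem \ref{pro}.

\begin{thm}\label{thm:main}
For a family of maps $\cR_{s,t}:\cK^k_t\to\cK^k_s$, $0\le s\le t\le T$, $k\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cR$ satisfies (M1)--(M5).
\item[(b)] $\cR$ is the value \eqref{eq:value} of a system satisfying Assumptions \ref{ass:1}--\ref{ass:2}.
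\item[(c)] There is a system satisfying Assumptions \ref{ass:1}--\ref{ass:2} such that, for all $k$, $t$ and $M\in\cK^k_t$, the process $\cR_{\cdot,t}(M)$ is the first component of a positive solution of BSRDEJ \eqref{eq:ric}.
\end{itemize}
The same systems occur in (b) and (c), and each of them has $g=G$. In particular, for every system and every $M\in\cK^k_t$, equation \eqref{eq:ric} has exactly one positive solution.
\end{thm}

\begin{proof}
Theorems \ref{thm:bsde} and \ref{thm:real} show that (a) implies (c). By Lemma \ref{lem:ver}, (c) implies (b) with the same system. By Lemma \ref{lem:lq}, (b) implies (a). In view of Theorem \ref{thm:bsde}, it remains to show that the generator $G$ of the value of a given system is its Riccati generator $g$.

Let $p=(K,L,J)$ be constant. On the step $(s,t]=(t_j,t_{j+1}]$, let $\tau$ be the first time after $s$ at which $\mu$ has an atom or $|W-W_s|=h^{1/4}$. Put
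\[
Y=K+\sum_{i\le d}L^i(W^i_{\cdot\wedge\tau}-W^i_s)+\int_s^{\cdot\wedge\tau}\!\!\int_Z(J-K)\,d\mu .
\]
For small $h$, the process $Y$ has a fixed range, and its drift $a$, its jet $p^Y$ and the feedback $\Theta$ are bounded. The terminal values $Y_t$ form an array approximating $p$.

Let $|x|=1$ and $e=\E_s\int_s^t|u-\Theta X|^2$. Then $\E_s|X-x|^2\le C(h+e)$ on $[s,t]$. By \eqref{eq:square}, the cost with terminal weight $Y_t$ is
\[
\la Kx,x\ra+\E_s\int_s^t\Big[\la(a+g(p^Y))x,x\ra+\la\hat N(u-\Theta X),u-\Theta X\ra\Big]+O\big(h\sqrt{h+e}+he\big).
\]
The term containing $\hat N$ is at least a positive multiple of $e$, and it vanishes for the admissible control $u=\Theta X_-$. Since $\E_sY_t=K+\E_s\int_s^ta$, minimizing gives
\[
\cD_j(Y_t)=\E_s\int_s^tg(p^Y)+O(h^{3/2}).
\]
Before $\tau$ we have $g(p^Y)=g(p)+O(h^{1/4})$, and $P(\tau\le t)=O(h)$. Thus $G(p)=g(p)$, and Lemma \ref{lem:dense} applies.
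\end{proof}

\begin{rmk}
For finitely many controls and $N\ge\delta I$, the solvability of BSRDEJ is due to \cite{ZDM}. The main new assertion is that (a) implies (b) and (c).
\end{rmk}

The next theorem describes how far the flow determines the system.

\begin{thm}\label{thm:min}
Let $\cH$ be the Hamiltonian of the canonical system of a monotone flow, and let $\cH'$ be the Hamiltonian of any system whose value is this flow. Then there are bounded predictable operators $\Theta':\R^n\to\ell^2$ and $U:\ell^2\to\ell^2$, with $U$ uniformly bounded below on the active controls, such that for a.e.\ $(t,\omega)$
\[
\cH(p;x,u)=\cH'(p;x,\Theta'x+Uu)
\]
for all constant jets $p$, all $x$ and all active $u$. In particular, if the flow is the value of a problem with $q<\infty$ controls, then the active controls have dimension at most $q$.
\end{thm}

\begin{proof}
We use the notation of the proof of Theorem \ref{thm:real}. Let $u'_j$ minimize $\cH'(p_j;V_j,\cdot)$. Put $u^{(l)}=(u'_1,\dots,u'_l)$ and $u'=(u'_1,u'_2,\dots)$. By Theorem \ref{thm:main} the second system has generator $G$, so
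\[
\la\hat G(R,p)V^{(l)},V^{(l)}\ra=\min_u\cH'(R^{-1/2}pR^{-1/2};R^{1/2}V^{(l)},R^{1/2}u).
\]
The expression being minimized is linear in $(R,p)$, and it is uniformly coercive in $u$ near $\zeta_l$. Hence $\varphi_l$ is differentiable at $\zeta_l$, and its only supporting functional is obtained by fixing $u=u^{(l)}$ and integrating. Comparing densities with $\psi_l$, we find that almost everywhere
\[
\cH^\circ(p;\xi)=\cH'(p;\xi V,\xi u')\quad\text{for all }p,\xi .
\]
Put $\Theta'x=xu'$ and $Uu=\sum_ju_j\xi^ju'$ for finitely supported $u$. For active $u$ we get $|u|^2=\cH'(\iota;0,Uu)$, which lies between two positive constant multiples of $|Uu|^2$. So $U$ extends by continuity and has the stated properties. If the second system has $q$ controls, all components of $u'$ lie in $\R^q$, and so does the range of $U$.
\end{proof}

\subsection{Deterministic semigroups and conditional means}

For deterministic semigroups, (M4) and (M5) follow from continuity at time zero. This gives a nonlinear counterpart of Lindblad's theorem.

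\begin{cor}\label{cor:semi}
Let $(\cR_t)_{t\ge0}$ be a semigroup of maps of the positive definite matrices in $S^{nk}$ into themselves, $k\ge1$. Suppose that it satisfies (M2) and (M3), and that $\cR_t(M)\to M$ as $t\downarrow0$ for every $M$. Then there is a system with constant coefficients and without jumps such that $K(t)=\cR_t(M)$ solves
\[
\dot K=Q+KA+A^*K+C^*KC-(S^*+KB+C^*KD)(N+D^*KD)^{-1}(S+B^*K+D^*KC).
\]
Conversely, every such system defines such a semigroup.
\end{cor}

\begin{proof}
Take $d=0$, $\nu=0$ and $\cR_{s,t}=\cR_{t-s}$. By Lemma \ref{lem:elem}(i), $\cD_t=\cR_t-\mathrm{id}$ is concave on a finite-dimensional open cone. So it is continuous, which is (M4), and it tends to zero locally uniformly as $t\downarrow0$.

Let $\omega_r(t)$ be the maximum of $|\cD_t|$ over the matrices of range $r$. By concavity, the Lipschitz constant of $\cD_t$ on the matrices of range $2r$ is at most $C\omega_{4r}(t)$. From $\cD_{2t}(M)=\cD_t(M)+\cD_t(M+\cD_t(M))$ we get, for small $t$,
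\[
\omega_r(t)\le\frac{\omega_r(2t)}{2-C\omega_{4r}(t)} .
\]
A first iteration gives $\omega_r(t)=O(\sqrt t)$ for every $r$. The errors $\omega_{4r}(2^jt)$ are then summable, and a second iteration gives $\omega_r(t)=O(t)$. Composition, as in Lemma \ref{lem:elem}(ii), bounds $\omega_r$ on $[0,T]$. Thus (M5) holds and Theorem \ref{thm:main} applies.

On constant jets $G=\lim h^{-1}\cD_h$ does not depend on time. So we may freeze the coefficients at one time at which $g=G$ on $\mathcal Q$, and use Lemma \ref{lem:dense}. The converse is contained in Theorem \ref{thm:main}.
\end{proof}

Kubo and Ando \cite{KA} classified the means of two positive matrices, which form an infinite-dimensional family. In a Brownian filtration, time consistency leaves only finitely many parameters at each $(t,\omega)$.

\begin{cor}
Let $n=1$ and $\nu=0$. The monotone flows with $\cR_{s,t}(1)=1$ and $\cR_{s,t}(\lambda M)=\lambda\cR_{s,t}(M)$ for all constants $\lambda>0$ are exactly the solution operators of
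\begin{equation}\label{eq:mean}
dK=\Big(\sum_{i,j\le d}\vartheta_{ij}L^iK^{-1}L^j-\sum_{i\le d}a_iL^i\Big)dt+\sum_{i\le d}L^idW^i,
\end{equation}
where $a$ is a bounded predictable vector and $\vartheta$ is a predictable symmetric matrix with $0\le\vartheta\le I$.
\end{cor}

\begin{proof}
Take a system from Theorem \ref{thm:main}. Its generator satisfies $g(\iota)=0$ and $g(p)=\lambda^{-1}g(\lambda p)$. Letting $\lambda\to\infty$, we see that $\la g(p)x,x\ra$ is also the infimum of $\cH-c$ over $u$.

Fix $(t,\omega)$ and let $\mathcal U\subset\ell^2$ be the closure of the range of $D$. The infimum at $\iota$ is finite, so $|Bu|\le\mathrm{const}\,|Du|$. Thus $Bu=\la b,Du\ra$ for some $b\in\mathcal U$. Let $C'$ be the component of $C+b$ orthogonal to $\mathcal U$, and write $\sigma=(C'-b)x+w$ with $w\in\mathcal U^k$. Then, for some number $\alpha$,
\[
\cH-c=\alpha\la Kx,x\ra+2\sum_{i\le d}(C'_i-b_i)\la L^ix,x\ra+\sum_{i\ge1}\la Kw^i,w^i\ra+2\sum_{i\le d}\la L^ix,w^i\ra .
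\]
Let $\vartheta$ be the upper left $d\times d$ corner of the orthogonal projection onto $\mathcal U$. The infimum of the last two terms is $-\sum\vartheta_{ij}\la K^{-1}L^ix,L^jx\ra$. Since $g(\iota)=0$, we have $\alpha=0$, and \eqref{eq:mean} follows. The coefficients $a$ and $\vartheta$ can be read off from $g$, so they are predictable and bounded.

Conversely, \eqref{eq:mean} is the Riccati equation of the system with $u\in\R^d$, zero running cost, a hidden $d$-dimensional Brownian motion $W'$, and
\[
dX=-\big(\tfrac18|a|^2X+\tfrac12\la a,\vartheta^{1/2}u\ra\big)dt+\big\la\tfrac12aX+\vartheta^{1/2}u,dW\big\ra+\big\la(I-\vartheta)^{1/2}u,dW'\big\ra .
\]
Its value is homogeneous, and $K\equiv1$ is a solution.
\end{proof}

For $a=0$, the choice $\vartheta=0$ gives the conditional expectation and $\vartheta=I$ gives the conditional harmonic mean. The choice $\vartheta=\frac12I$ gives the martingales of the affine invariant Riemannian metric on positive matrices.

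\begin{rmk}\label{rmk:sharp}
The enlargements of the classical model in Section 3 are needed. For $n=1$, the maps $\cR_t(M)=M+tM^{1/2}+\frac14t^2I$ satisfy the hypotheses of Corollary \ref{cor:semi}, and their generator is $K^{1/2}$. With finitely many controls the generator would be rational in $K$. Without hidden Brownian motions it would be a polynomial.

For the hidden marks, let $n=2$ and $\nu\ne0$, and let each jump multiply the second coordinate of the state by an independent random sign. The derivative of $\la gx,x\ra+\int\la Jx,x\ra d\nu$ with respect to $J(\theta)$ is then $\operatorname{diag}(x_1^2,x_2^2)$. Without hidden marks it would be $(x+\gamma)(x+\gamma)^*$, which has rank at most one.
\end{rmk}

\end{document}
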